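# Selective Prediction With Exponentially Tilted Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective prediction makes it possible to forecast the future average of an arbitrary bounded sequence, provided that the forecaster may choose when to predict and over which window. Drucker achieved accuracy $\varepsilon$ and confidence $1-\delta$ within a horizon of $\exp(O(1/(\varepsilon^2\delta)))$, and asked whether a much shorter horizon is enough. Qiao and Valiant proved that his forecaster is optimal for squared error, but this does not determine the horizon. We show that the optimal horizon is $\exp(\Theta(1/(\varepsilon\delta)))$. We also show that the optimal absolute error on sequences of length $n$ is $\Theta(\log\log n/\log n)$, improving on the previous $O(1/\sqrt{\log n})$. Both rates are attained by *exponentially tilted stopping* (`ETS`), which chooses its window from the data. The earlier rates are the best possible without such adaptivity. Finally, for any linear estimation problem on $n$ bounded values, adaptivity improves the worst-case mean squared error by at most a factor $O(\log n)$. This factor is attained even when the target is the population mean.

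## 1 Introduction

Forecasting usually rests on an assumption that the future resembles the past. *Selective prediction* removes this assumption [4, 10]. The data may be chosen by an adversary, and in exchange the forecaster decides when to make its one prediction and how far ahead that prediction reaches.

The basic instance is Drucker's *density prediction game* [4], in which the forecaster predicts the average of an upcoming window. Drucker's forecaster draws a random scale and position, and guesses that the next window will have the same average as the last one. This succeeds on every sequence, but it needs a horizon exponential in $1/(\varepsilon^2\delta)$. Drucker asked how far the horizon can be reduced. Qiao and Valiant [10] showed that the optimal squared error is $\Theta(1/\log n)$, so exponential growth is unavoidable. Their theorem places the exponent between $1/(\varepsilon^2+\delta)$ and $1/(\varepsilon^2\delta)$.

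Drucker's forecaster fixes its window before seeing any data, and under squared error this costs only a constant factor. We show that under the original $(\varepsilon,\delta)$ criterion, and under absolute error, it costs much more.

Our forecaster, *Exponentially Tilted Stopping* (`ETS`), stops with a very small probability that grows exponentially with the recent average. Together with matching lower bounds, it shows that the optimal horizon $n(\varepsilon,\delta)$ and the optimal absolute error $\mathcal E(n)$ satisfy
$$
\log n(\varepsilon,\delta)=\Theta\Big(\frac1{\varepsilon\delta}\Big),\qquad \mathcal E(n)=\Theta\Big(\frac{\log\log n}{\log n}\Big).
$$

### 1.1 Problem Formulation

A sequence $x\in[0,1]^n$ is fixed in advance by an adversary who knows the forecaster but not its random bits. The entries are revealed in order. We write
$$
\mu(t,w)=\frac1w\sum_{i=t+1}^{t+w}x_i .
$$
At exactly one time $t\in\{0,\dots,n-1\}$, having seen $x_1,\dots,x_t$, the forecaster names a window length $1\le w\le n-t$ and a forecast $p\in[0,1]$. Its error is
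$$
\mathrm{Err}=|p-\mu(t,w)|.
$$
We call a forecaster *oblivious* if $(t,w)$ depends only on its random bits. Its forecast may still be any function of $x_1,\dots,x_t$.

The *optimal horizon* $n(\varepsilon,\delta)$ is the least $n$ for which some forecaster has $\Pr(\mathrm{Err}>\varepsilon)\le\delta$ on every sequence. The *optimal absolute error* $\mathcal E(n)$ is the infimum of $\sup_x\mathbb E[\mathrm{Err}]$ over all forecasters. All constants hidden in asymptotic notation are universal.

### 1.2 Related Work

Table 1 in Appendix A sets our rates beside the earlier ones.

**Selective Prediction.** The closest works are those of Drucker [4] and Qiao and Valiant [10]. Their upper bounds for the mean use a quadratic potential, as does the related local repetition lemma of Feige, Koren and Tennenholtz [5]. We keep their idea of telescoping over scales, but change the potential and the stopping rule. Our hard sequences are variants of the tree-structured process in [10]. Later work treats model selection [11] and restricted prediction times [8].

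**Worst-Case Data With Random Collection.** Chen, Valiant and Valiant [3] and Brown-Cohen [2] study arbitrary bounded data when the sample and target are drawn independently of the values. Chen et al. also raise the question of how to design the collection process. Theorem 5 determines how much can be gained by letting that process depend on the values. Its proof uses their semidefinite relaxation and the Gaussian sign rounding associated with it.

**The Power of Adaptivity.** For deterministic estimation of a linear functional on a symmetric convex class, adaptivity does not help [1]. It also does not help on average under a Gaussian prior [13], an argument that we reuse. Novak [9] posed the question for randomised methods, and Heinrich [7] found a polynomial gain for mean computation on certain mixed-norm balls. Our data lie in a cube, and the gain comes from the constraints on what may be observed.

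### 1.3 Contributions

- We determine the exponent of the optimal horizon up to a constant factor, jointly in $\varepsilon$ and $\delta$.
- We determine the optimal absolute error, including its $\log\log n$ factor.
- We prove that neither improvement is available to oblivious forecasters, or for two-dimensional data.
- We prove that the largest possible gain from adaptivity, in mean squared error on $n$ bounded values, is $\Theta(\log n)$.

## 2 Exponentially Tilted Stopping

### 2.1 Potential Formulation

We first recall the known argument [4, 10]. Let $n=2^k$, and let $V_j$ be the average squared mean of the aligned blocks of length $2^j$. If $a$ and $b$ are the means of two sibling blocks of that length, then $(a-b)^2$ averages to $4(V_j-V_{j+1})$. These differences telescope. Predicting $b$ by $a$ at a random scale and position therefore gives
$$
\mathbb E[\mathrm{Err}^2]\le 4/k. \tag{1}
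$$
An error of size $\varepsilon$ uses only about $\varepsilon^2$ of this potential, which is why $1/(\varepsilon^2\delta)$ scales are needed.

Now replace $a^2$ by $e^{\theta a}$, with $\theta$ of order $1/\varepsilon$. An error of size $\varepsilon$ then uses a constant *fraction* of the local potential. The logarithm of the potential has range only $\theta$, so about $\theta/\delta$ scales suffice.

The resulting guarantee concerns windows weighted by $e^{\theta a}$. The forecaster must sample from these weights online, without knowing their total. It does so by stopping at a very small rate proportional to the weight. The extra waiting multiplies the horizon by $e^{O(\theta)}\mathrm{poly}(1/\delta)$, which does not change the order of the exponent.

### 2.2 The ETS Algorithm

The parameters are a *tilt* $\theta>0$, a *number of scales* $k$, an integer *base* $M\ge2$, a *memory* $m\ge1$, a *stopping rate* $\gamma\le e^{-2\theta}/k$, and a *number of rounds* $N$. The horizon used is $N+M^k$.

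Let $w_j=M^j$, and put $x_i=0$ for $i\le0$. The running average at scale $j$ is $a_{t,j}=0$ for $t\le0$, and
$$
a_{t,j}=\Big(1-\frac1m\Big)a_{t-w_j,\,j}+\frac1m\,\mu(t-w_j,w_j)\qquad(t\ge1). \tag{2}
$$
It lies in $[0,1]$ and is known at time $t$.

> **Algorithm 1: Exponentially Tilted Stopping**
>
> 1. For $t=0,\dots,N-1$:
>    - Let $W_{t,j}=\exp\big(\theta(a_{t,j}+j/k)\big)$ for $j=0,\dots,k-1$.
>    - Select scale $j$ with probability $\gamma W_{t,j}$, and no scale with the remaining probability.
>    - If scale $j$ is selected, forecast $a_{t,j}$ for the next $w_j$ entries and stop.
> 2. If no forecast has been made, forecast $0$ for entry $N+1$.

Since $1\le W_{t,j}\le e^{2\theta}$, the selection probabilities sum to at most one. The term $j/k$ favours long windows by the amount needed for the potential to telescope.

### 2.3 ETS With Long Memory

For the $(\varepsilon,\delta)$ criterion we take $m=1$, so that $a_{t,j}$ is the mean of the last $w_j$ entries. This controls how often the forecast fails, but the tilt may favour bursts that end in a large fall. For absolute error we take $m=\theta^2$. The potential then responds almost linearly to the next window, which lets us bound the expected size of a fall. The scales must be spaced further apart in this case, and the spacing produces the factor $\log\log n$.

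### 2.4 Further Extensions

**Other Statistics.** Let $f$ map strings over any alphabet to $[0,1]$. Suppose that $f(uv)\le(f(u)+f(v))/2$ whenever $|u|=|v|$, or that the reverse inequality always holds. Theorem 1 below remains true with $f$ in place of the mean (Appendix B.1). This covers the concatenation-concave statistics of [10], such as the smallest average loss that a model class attains on the window.

**General Observation Constraints.** Rescale the data to $x\in[-1,1]^n$. A *menu* is a finite nonempty set of pairs $(A,v)$, with $A\subseteq\{1,\dots,n\}$ and $v\in\mathbb R^n$. A randomised strategy inspects entries one at a time. It then names a pair in the menu whose set $A$ contains every inspected entry, and estimates $\langle v,x\rangle$. An oblivious strategy draws the pair before inspecting anything.

Let $R_{\rm ad}$ and $R_{\rm ob}$ be the minimax mean squared errors of general and oblivious strategies. Density prediction is the menu in which $A$ is a prefix and $v$ averages a window immediately after it.

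## 3 Theoretical Results

We now state the guarantees, leaving their proofs to Appendix B. We begin with the horizon.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with $m=1$, $M=2$, and*
$$
\theta=\frac2\varepsilon,\qquad k=\Big\lceil\frac{36}{\varepsilon\delta}\Big\rceil,\qquad \gamma=\frac{\delta}{27\cdot2^ke^{2\theta}},\qquad N=\Big\lceil\frac{\ln(3/\delta)}{\gamma}\Big\rceil .
$$
*Then $\Pr(\mathrm{Err}>\varepsilon)\le\delta$ on every sequence, and the horizon is $\exp(O(1/(\varepsilon\delta)))$.*

At any fixed confidence, the accuracy thus improves from $O(1/\sqrt{\log n})$ to $O(1/\log n)$. The tuning depends on $\varepsilon$, so we cannot integrate this bound to obtain the absolute error. For that we use long memory.

**Theorem 2.** *Let $k\ge2$. Run Algorithm 1 with*
$$
\theta=k,\qquad m=k^2,\qquad M=k^3,\qquad \gamma=\frac1{2k^2e^{2k}M^k},\qquad N=\Big\lceil\frac{\ln k}\gamma\Big\rceil .
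$$
*Then $\mathbb E[\mathrm{Err}]\le9/k$ on every sequence, and the horizon is $\exp(O(k\log k))$.*

Neither bound can be improved, even on binary sequences.

**Theorem 3.** *There is a constant $c>0$ such that the following hold for every forecaster with horizon $n$.*

*(a) If $n\ge2$ and $0<\varepsilon\le1/64$, then on some binary sequence*
$$
\Pr(\mathrm{Err}>\varepsilon)\ge\min\Big\{\frac1{20},\frac c{\varepsilon\log n}\Big\}.
$$
*(b) If $n\ge16$, then on some binary sequence $\mathbb E[\mathrm{Err}]\ge c\log\log n/\log n$.*

Combining these results gives the two optimal rates.

**Corollary 1.** *For $\varepsilon\le1/64$, $\delta<1/20$ and $n\ge16$,*
$$
\log n(\varepsilon,\delta)=\Theta\Big(\frac1{\varepsilon\delta}\Big),\qquad\mathcal E(n)=\Theta\Big(\frac{\log\log n}{\log n}\Big).
$$

The proof of (1) works equally well for vectors. The next theorem shows that no argument with this property could have given Theorem 1.

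**Theorem 4.** *Consider sequences in $[0,1]^2$, with Euclidean error. There is a constant $c>0$ such that, for $n\ge2$ and $0<\varepsilon\le1/64$, every forecaster has*
$$
\Pr(\mathrm{Err}>\varepsilon)\ge\min\Big\{\frac1{20},\frac c{\varepsilon^2\log n}\Big\}
$$
*on some sequence.*

An oblivious forecaster can serve two coordinates with the same window, so this bound transfers to it.

**Corollary 2.** *For oblivious forecasters on $[0,1]^n$, the optimal absolute error is $\Theta(1/\sqrt{\log n})$. For $\varepsilon\le1/128$ and $\delta<1/40$, their optimal horizon is $\exp(\Theta(1/(\varepsilon^2\delta)))$.*

At a fixed small $\delta$, adaptivity therefore improves the accuracy by a factor of order $\sqrt{\log n}$. Our last result shows that no menu permits more. It also shows that a gain of this size can occur for a fixed target under squared error.

**Theorem 5.** *(a) For any menu, if some strategy has error at most $\varepsilon$ with probability at least $1/2$ on every input, then $R_{\rm ob}\le8\varepsilon^2\ln(20n)$. In particular,*
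$$
R_{\rm ob}\le16\ln(20n)\,R_{\rm ad}.
$$
*(b) There is a constant $c>0$ such that, for infinitely many $n$, some menu in which every target is the population mean satisfies*
$$
R_{\rm ob}\ge c\log n\cdot R_{\rm ad}>0 .
$$

## 4 Discussion

**Conclusions and Significance.** We have determined the optimal horizon exponent and the optimal absolute error in the density prediction game. The forecaster that is optimal for squared error is suboptimal for both. The reason is visible in Theorem 3: an adversary can force constant errors with probability of order $1/\log n$. These rare events already account for the optimal squared error, so that criterion cannot detect an improvement in typical accuracy.

**Limitations and Future Work.** Our constants are far apart, and the improvements are asymptotic. Theorem 1 is tuned to one accuracy. We do not know whether a single forecaster can have $\Pr(\mathrm{Err}>\varepsilon)=O(1/(\varepsilon\log n))$ for all $\varepsilon$ at once. The menu in Theorem 5(b) is built for the purpose, and it remains to identify the practical sampling constraints under which adaptivity helps.

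## Appendix A: Comparison of Rates

| Criterion | Upper bound from [4, 10] | Lower bound implied by the theorem of [10] | All forecasters (ours) | Oblivious forecasters (ours) |
|---|---|---|---|---|
| Logarithm of the horizon | $O\big(\frac1{\varepsilon^2\delta}\big)$ | $\Omega\big(\frac1{\varepsilon^2+\delta}\big)$ | $\Theta\big(\frac1{\varepsilon\delta}\big)$ | $\Theta\big(\frac1{\varepsilon^2\delta}\big)$ |
| Absolute error | $O\big(\frac1{\sqrt{\log n}}\big)$ | $\Omega\big(\frac1{\log n}\big)$ | $\Theta\big(\frac{\log\log n}{\log n}\big)$ | $\Theta\big(\frac1{\sqrt{\log n}}\big)$ |

*Table 1: Rates for the density prediction game.*

## Appendix B: Proofs

The first subsection proves the guarantees for `ETS`, the second proves the lower bounds, and the third treats general menus.

### B.1 Upper Bounds for ETS

Fix the sequence, so that all the weights are deterministic. Let $\ell_{t,j}\in[0,1]$ be the loss incurred by selecting scale $j$ at time $t$. The fallback forecast has loss at most one. We first turn a bound on weighted losses into a guarantee for the algorithm.

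**Lemma 1.** *Suppose that $\rho,K\ge0$ and that, for every $0\le\tau<N$,*
$$
\sum_{t=0}^{\tau}\sum_{j=0}^{k-1}W_{t,j}(\ell_{t,j}-\rho)\le K .
$$
*Then the expected loss of Algorithm 1 is at most $\rho+\gamma K+e^{-\gamma N}$.*

*Proof.* Let $q_t$ be the probability of reaching round $t$. Then $q_0=1$, the sequence $q_t$ is nonincreasing, and $q_N\le(1-\gamma)^N\le e^{-\gamma N}$.

Put $c_t=\sum_jW_{t,j}(\ell_{t,j}-\rho)$. The pair $(t,j)$ is selected with probability $q_t\gamma W_{t,j}$, and these probabilities sum to at most one. The expected loss is therefore at most $\rho+\gamma\sum_{t<N}q_tc_t+q_N$. With $C_\tau=\sum_{t\le\tau}c_t\le K$, summation by parts gives
$$
\sum_{t<N}q_tc_t=\sum_{\tau=0}^{N-2}(q_\tau-q_{\tau+1})C_\tau+q_{N-1}C_{N-1}\le K .\qquad\square
$$

For the next two proofs, fix $\tau<N$ and write
$$
b_{t,j}=\mu(t,w_j),\qquad Z_j=\sum_{t=0}^\tau e^{\theta a_{t,j}},\qquad\lambda=e^{\theta/k},\qquad\mathcal W=\sum_{j=0}^{k-1}\lambda^jZ_j .
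$$
Thus $\mathcal W$ is the total weight up to time $\tau$. We will repeatedly use the following bound, valid for any numbers $f_t\in[0,e^\theta]$:
$$
\Big|\sum_{t=0}^\tau f_{t+s}-\sum_{t=0}^\tau f_t\Big|\le se^\theta. \tag{3}
$$

**Proof of Theorem 1.** Let $\ell_{t,j}=\mathbf 1\{|a_{t,j}-b_{t,j}|>\varepsilon\}$. For all $a,b$,
$$
e^{\theta a}+e^{\theta b}-2e^{\theta(a+b)/2}=e^{\theta a}\big(1-e^{\theta(b-a)/2}\big)^2 .
$$
If $|a-b|>\varepsilon=2/\theta$, the last factor is at least $(1-1/e)^2\ge1/3$. Hence
$$
e^{\theta a}\,\mathbf 1\{|a-b|>\varepsilon\}\le3\big(e^{\theta a}+e^{\theta b}-2e^{\theta(a+b)/2}\big). \tag{4}
$$
Since $m=1$ and $M=2$,
$$
b_{t,j}=a_{t+w_j,\,j},\qquad \tfrac12(a_{t,j}+b_{t,j})=a_{t+w_j,\,j+1}. \tag{5}
$$
Summing (4) over $t$, and using (5) and (3), gives
$$
\sum_{t=0}^\tau e^{\theta a_{t,j}}\ell_{t,j}\le6(Z_j-Z_{j+1})+9\cdot2^je^\theta. \tag{6}
$$
We have $Z_0\le(\tau+1)e^\theta\le\lambda^kZ_k$, and so
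$$
\sum_{j=0}^{k-1}\lambda^j(Z_j-Z_{j+1})=\Big(1-\frac1\lambda\Big)\mathcal W+\frac{Z_0-\lambda^kZ_k}{\lambda}\le\frac\theta k\,\mathcal W .
$$
Multiply (6) by $\lambda^j\le e^\theta$ and sum over $j$. This verifies the hypothesis of Lemma 1 with
$$
\rho=6\theta/k\le\delta/3,\qquad K=9\cdot2^ke^{2\theta}.
$$
We also have $\gamma K=\delta/3$ and $e^{-\gamma N}\le\delta/3$, so the failure probability is at most $\delta$. Finally,
$$
\ln(N+2^k)=O\big(k+\theta+\ln(3/\delta)\big)=O\big(1/(\varepsilon\delta)\big).\qquad\square
$$

For the statistics of Section 2.4, pad the sequence on the left with a fixed symbol. Let $a_{t,j}$ and $b_{t,j}$ be the values of $f$ on the last and the next $w_j$ symbols. The second equality in (5) becomes "$\ge$", which is the direction needed for (6). The rest of the proof is unchanged. If $f$ satisfies the reverse inequality, apply this argument to $1-f$.

**Proof of Theorem 2.** Now $\theta=k$, $\lambda=e$ and $\ell_{t,j}=|a_{t,j}-b_{t,j}|$. Let $Y_j=\sum_{t=0}^\tau e^{kb_{t,j}}$. We use the identity
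$$
|a-b|=(a-b)+2(b-a)_+
$$
and bound its two terms separately.

For the first term, abbreviate $a=a_{t,j}$, $b=b_{t,j}$ and $a'=a_{t+w_j,j}$. By (2),
$$
a'=a+(b-a)/k^2. \tag{7}
$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $e^{ka'}\le e^{ka}\big(1+(b-a)/k+1/k^2\big)$. Rearranging,
$$
e^{ka}(a-b)\le k\big(e^{ka}-e^{ka'}\big)+e^{ka}/k .
$$
Summing over $t$ and using (3) gives
$$
\sum_{t=0}^\tau e^{ka_{t,j}}(a_{t,j}-b_{t,j})\le\frac{Z_j}k+kw_je^k. \tag{8}
$$

For the second term, the inequality $z_+\le e^{z-1}$ with $z=k(b-a)$ gives
$$
\sum_{t=0}^\tau e^{ka_{t,j}}(b_{t,j}-a_{t,j})_+\le\frac{Y_j}{ek}. \tag{9}
$$

It remains to compare the $Y_j$ with the $Z_j$. Equation (7) says that $b=a+k^2(a'-a)$. Averaging this over $M=k^3$ consecutive windows, the differences telescope:
$$
b_{t,j+1}=\frac1M\sum_{i=0}^{M-1}a_{t+iw_j,\,j}+\frac{a_{t+w_{j+1},\,j}-a_{t,j}}{k}\le\frac1M\sum_{i=0}^{M-1}a_{t+iw_j,\,j}+\frac1k .
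$$
Jensen's inequality and (3) now give $Y_{j+1}\le e\,(Z_j+w_{j+1}e^k)$. Also, $Y_0\le(\tau+1)e^k\le e^kZ_{k-1}$. Since $\sum_{j<k}w_j\le M^k$, it follows that
$$
\sum_{j=0}^{k-1}e^jY_j\le e^kZ_{k-1}+\sum_{j=0}^{k-2}e^{j+2}\big(Z_j+w_{j+1}e^k\big)\le e^2\mathcal W+e^{2k}M^k. \tag{10}
$$

Add (8) to twice (9), multiply by $e^j$, and sum over $j$. By (10),
$$
\sum_{t=0}^\tau\sum_{j=0}^{k-1}W_{t,j}\ell_{t,j}\le\frac{1+2e}k\,\mathcal W+2ke^{2k}M^k .
$$
Lemma 1 applies with $\rho=7/k$ and $K=2ke^{2k}M^k$. We have $\gamma K=1/k$ and $e^{-\gamma N}\le1/k$, so the expected error is at most $9/k$. The horizon $N+M^k$ is $\exp(O(k\log k))$. $\square$

### B.2 Lower Bounds

All three lower bounds use one random sequence of complex numbers of modulus one. Fix integers $M\ge2$ and $k\ge1$ with $n\le M^k$. Fix also $\omega\in\mathbb C$ with $|\omega|=1$, and $\beta\in(0,1/2]$. We write $\kappa=|\omega-1|$ and require
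$$
k\beta\kappa^2\le1/2. \tag{11}
$$

For $j=0,\dots,k-1$, divide $\{1,\dots,M^k\}$ into consecutive *level-$j$ blocks* of length $M^j$. Each block $I$ receives a factor $s_I$, which equals $\omega$ with probability $\beta$ and $1$ otherwise. Each position $i$ receives a sign $r_i$, which equals $-1$ with probability $1/4$ and $1$ otherwise. All these variables are independent. Set
$$
z_i=r_i\prod_{I\ni i}s_I .
$$
Let $\mathcal F_t$ be generated by $r_1,\dots,r_t$ and the factors of all blocks that meet $\{1,\dots,t\}$. It determines $z_1,\dots,z_t$.

**Lemma 2.** *Let $\nu$ be the mean of $z_{t+1},\dots,z_{t+w}$. Suppose that this window contains $L\ge1$ distinct blocks of a common length $d=M^j$, and that $L\beta\le1/2$. Then, for every $\mathcal F_t$-measurable $p\in\mathbb C$ and every $0<\eta\le\kappa d/(16w)$,*
$$
\mathbb E\big[|\nu-p|\,\big|\,\mathcal F_t\big]\ge\frac{L\beta\kappa d}{6w},\qquad
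\Pr\big(|\nu-p|>\eta\,\big|\,\mathcal F_t\big)\ge\frac{L\beta}{10}.
$$

*Proof.* For each of the $L$ blocks $I$, define
$$
G_I=\frac1d\sum_{i\in I}r_i\prod_{J\ni i,\ |J|<d}s_J .
$$
This variable is independent of $\mathcal F_t$, and $|G_I|\le1$. We have $|\mathbb Es_J|^2=1-\beta(1-\beta)\kappa^2$, so (11) gives
$$
\mathbb E|G_I|\ge|\mathbb EG_I|=\tfrac12|\mathbb Es_J|^j\ge\tfrac12\sqrt{1-k\beta\kappa^2}\ge\tfrac13 .
$$
Consequently $\Pr(|G_I|>1/8)\ge1/3-1/8\ge1/5$.

Now condition on every variable except the $L$ factors $s_I$. This fixes $p$ and every $G_I$. Let $\nu_0$ be the value of $\nu$ when all $L$ factors equal $1$, and let $\nu_I$ be its value when only $s_I$ equals $\omega$. The factors of longer blocks are constant on $I$ and have modulus one, so
$$
|\nu_I-\nu_0|=\kappa\,\frac dw\,|G_I|. \tag{12}
$$
Each single-change outcome has probability $\beta(1-\beta)^{L-1}\ge\beta/2$. The no-change outcome is at least $L$ times as likely, because $L\beta\le1-\beta$. Thus, for any nonnegative function $\phi$, the conditional expectation of $\phi(|\nu-p|)$ is at least
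$$
\frac\beta2\sum_I\Big(\phi(|\nu_0-p|)+\phi(|\nu_I-p|)\Big).
$$
If $\phi$ is the identity, each summand is at least (12). If $\phi(u)=\mathbf 1\{u>\eta\}$, each summand with $|G_I|>1/8$ is at least one, since then $|\nu_I-\nu_0|>2\eta$. Averaging over the $G_I$ proves both claims. $\square$

We need two further observations.

First, once a forecaster's random bits are fixed, the event that it chooses $(t,w)$ is $\mathcal F_t$-measurable, as is its forecast on that event. A conditional lower bound that holds for every $(t,w)$ therefore bounds the forecaster's average loss. It then bounds the expected loss on some fixed sequence.

Second, a window of length $w\ge2d$ contains at least $\lfloor w/d\rfloor-1\ge w/(3d)$ blocks of length $d$. If $d=1$, it contains exactly $w$ such blocks for every $w$.

**Proof of Theorem 3.** Take $\omega=-1$ and $\beta=1/(8k)$, so that $\kappa=2$ and (11) holds. The sequence $x_i=(1+z_i)/2$ is binary. Errors for $x$ are half the corresponding errors for $z$.

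(a) Let $M=2$ and $k=\lceil\log_2n\rceil$, and consider any window.

If $16\varepsilon w<1$, changing $r_{t+1}$ alone changes $\mu(t,w)$ by $1/w>2\varepsilon$. The conditional failure probability is then at least $1/4$.

Otherwise, let $d$ be the smallest power of two with $d\ge16\varepsilon w$. Then $d<32\varepsilon w\le w/2$, so the window contains at least $1/(96\varepsilon)$ blocks of length $d$. Use all of them, or $4k$ of them if there are more. Lemma 2 with $\eta=2\varepsilon$ shows that the conditional failure probability is at least
$$
\frac L{80k}\ge\min\Big\{\frac1{20},\frac1{7680\,\varepsilon k}\Big\}.
$$

(b) Let $k\ge2$ be the least integer with $k^k\ge n$, and let $M=k$. Then $k=\Theta(\log n/\log\log n)$. Let $d$ be the largest power of $k$ with $d\le w/2$, or let $d=1$ if $w=1$. The number $L$ of blocks of length $d$ in the window satisfies $w/(3d)\le L<2k$. By Lemma 2,
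$$
\mathbb E[\mathrm{Err}\mid\mathcal F_t]\ge\frac12\cdot\frac{L\beta\kappa d}{6w}\ge\frac1{144k}.\qquad\square
$$

**Proof of Corollary 1.** Horizon one is insufficient, because a uniformly random first bit causes failure with probability at least $1/2$. The first claim now follows from Theorems 1 and 3(a).

For the second claim and large $n$, apply Theorem 2 with the largest $k$ whose horizon is at most $n$. This $k$ is $\Omega(\log n/\log\log n)$. Bounded values of $n$ are covered by $\mathrm{Err}\le1$. The lower bound is Theorem 3(b). $\square$

**Proof of Theorem 4.** Let $M=2$ and $k=\lceil\log_2n\rceil$. Choose $\omega$ with $\kappa=128\varepsilon\le2$, and let $\beta=\min\{1/2,\,1/(2k\kappa^2)\}$. Use the sequence
$$
x_i=\tfrac12\big(1+\operatorname{Re}z_i,\ 1+\operatorname{Im}z_i\big).
$$
Let $d$ be the largest power of two with $d\le w/2$, or let $d=1$ if $w=1$. The window contains a block of length $d\ge w/4$, and $2\varepsilon\le\kappa d/(16w)$. Lemma 2 with $L=1$ and $\eta=2\varepsilon$ gives a conditional failure probability of at least $\beta/10$. $\square$

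**Proof of Corollary 2.** The upper bounds follow from (1), by Jensen's and Markov's inequalities.

For the lower bounds, run an oblivious $(\varepsilon,\delta)$ forecaster on both coordinates of a planar sequence with the same random bits. The two runs choose the same window. The Euclidean error exceeds $2\varepsilon$ with probability at most $2\delta<1/20$, so Theorem 4 gives $\log n=\Omega(1/(\varepsilon^2\delta))$.

A forecaster with absolute error at most $\alpha$ meets the criterion with $\varepsilon=50\alpha$ and $\delta=1/50$. Hence either $50\alpha>1/128$ or $\log n=\Omega(1/\alpha^2)$. In both cases $\alpha=\Omega(1/\sqrt{\log n})$. $\square$

### B.3 General Observation Constraints

**Proof of Theorem 5(a).** Let $\mathcal K$ be the set of positive semidefinite matrices with diagonal entries at most one. Let $\mathcal C$ be the convex hull of the matrices $(v-a)(v-a)^\top$, where $(A,v)$ is in the menu and $a$ is supported on $A$.

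Sion's theorem [12] allows us to exchange the infimum and maximum of a continuous bilinear function over two convex sets, when the maximum is over a compact set. Thus
$$
S:=\inf_{Q\in\mathcal C}\max_{\Sigma\in\mathcal K}\langle Q,\Sigma\rangle=\max_{\Sigma\in\mathcal K}\inf_{Q\in\mathcal C}\langle Q,\Sigma\rangle .
$$
Each $Q\in\mathcal C$ describes an oblivious strategy that draws $(A,v,a)$ and outputs $\langle a,x\rangle$. Its mean squared error is $\langle Q,xx^\top\rangle$, and $xx^\top\in\mathcal K$. Hence $R_{\rm ob}\le S$, and we may assume that $S>0$.

Let $g\sim\mathcal N(0,\Sigma)$ for a maximising $\Sigma$. For every pair in the menu, $\langle v,g\rangle$ is conditionally Gaussian given $g_A$, with variance
$$
\min_{\operatorname{supp}(a)\subseteq A}(v-a)^\top\Sigma(v-a)\ge S .
$$
Let $B=\sqrt{2\ln(20n)}$, and obtain $x$ by clipping the entries of $g/B$ to $[-1,1]$. Clipping occurs with probability at most $2ne^{-B^2/2}=1/10$.

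Run the given strategy on $x$, and fix its random bits. If it names $(A,v)$, then it has inspected only entries in $A$. That event, and the estimate $p$ on that event, are therefore determined by $g_A$. Bounding the conditional Gaussian density and summing over the menu gives
$$
\Pr\big(|p-\langle v,g\rangle/B|\le\varepsilon\big)\le\frac{2B\varepsilon}{\sqrt{2\pi S}}\le\frac{0.8\,B\varepsilon}{\sqrt S}.
$$
After averaging over the random bits, the left side is at least $1/2-1/10$. Thus $S\le4B^2\varepsilon^2=8\varepsilon^2\ln(20n)$.

By Markov's inequality, a strategy with mean squared error $R$ satisfies the hypothesis with $\varepsilon^2=2R$. This proves the second claim. $\square$

**Proof of Theorem 5(b).** Fix $k\ge2$. The population is divided among $k^28^k+1$ complete binary trees of depth $k$. Each leaf holds $2k$ entries, and we identify a node with the set of entries below it. A node of height $j$ has size $2^j\cdot2k$, and a whole tree has size $D=2^k\cdot2k$. Thus $\log n=\Theta(k)$.

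A set $A$ *spares* a node $u$ if $|A\cap u|\le k$. The menu allows $A$ if it spares a collection $U$ of nodes, in distinct trees, with
$$
\sum_{u\in U}|u|^2\ge D^2 .
$$
We estimate the total $X=\sum_ix_i$ instead of the mean, which does not affect the ratio of the risks.

*Oblivious strategies.* Let $\zeta_i$ and $\xi_u$ be independent standard Gaussians, indexed by entries and nodes respectively. Put
$$
g_i=\zeta_i+\frac1{\sqrt{k+1}}\sum_{u\ni i}\xi_u,\qquad x_i=\operatorname{sign}(g_i).
$$
Fix an allowed set $A$ and its collection $U$, and define
$$
V=\sum_{u\in U}|u|^2,\qquad h=\sum_{u\in U}|u|\Big(\xi_u-\frac1{\sqrt{k+1}}\sum_{i\in A\cap u}\zeta_i\Big).
$$
Then $\mathbb Eh^2\le2V$. The covariance of $h$ and $g_i$ is $|u|/\sqrt{k+1}$ if $i\in u\setminus A$ for some $u\in U$, and is zero otherwise. In particular, $h$ is independent of $g_A$. Hence $\mathbb E[hp]=0$ for any square-integrable estimate $p$ based on $x_A$.

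Since $\operatorname{Var}(g_i)=2$, Gaussian regression gives $\mathbb E[hx_i]=\operatorname{Cov}(h,g_i)/\sqrt\pi$. Using $|u\setminus A|\ge|u|/2$, we get
$$
\mathbb E[h(X-p)]\ge\frac V{2\sqrt{\pi(k+1)}} .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E(X-p)^2\ge\frac V{8\pi(k+1)}\ge\frac{D^2}{8\pi(k+1)}. \tag{13}
$$
This holds for every allowed $A$, so it bounds the risk of every oblivious strategy.

*An adaptive strategy.* Let $y_i=(3+x_i)/4\in[1/2,1]$, and let $y_u$ be the mean of $y$ on $u$. We tilt by $y_u^k$ through rejection sampling, in the manner of dependent random choice [6]. Visit all trees but the last in order, and do the following in each.

1. Draw a height $j\in\{1,\dots,k\}$ with probability proportional to $2^{-j}$, and draw a uniform node $u$ of that height.
2. Inspect $k$ independent uniform entries $i_1,\dots,i_k$ of $u$. Accept $u$ with probability $y_{i_1}\cdots y_{i_k}$.

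Given $u$, the acceptance probability is $y_u^k\ge2^{-k}$. Stop visiting trees once the accepted nodes satisfy $\sum|u|^2\ge4D^2$.

Then designate an independent uniform child of each accepted node as spared. If the threshold was never reached, also designate the root of the last tree. Inspect every entry outside the designated nodes. The inspected set is allowed by the menu. Estimate the total of each designated child by the total of its sibling, and that of a designated root by zero.

Write the means of $x$ on the children of $u$ as $\bar x_u\pm\Delta_u$. Given the accepted nodes, each contributes an error $\pm|u|\Delta_u$ with an independent uniform sign. Therefore
$$
\mathbb E(X-p)^2\le\mathbb E\sum_{u\text{ accepted}}|u|^2\Delta_u^2+D^2\Pr(\text{threshold not reached}). \tag{14}
$$

Fix a tree, and let $H_j$ be the average of $y_u^k$ over its nodes of height $j$. By the binomial theorem and $y_u\le1$,
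$$
\frac{(y_u+\Delta_u/4)^k+(y_u-\Delta_u/4)^k}2\ge y_u^k+\binom k2y_u^{k-2}\frac{\Delta_u^2}{16}\ge y_u^k+\frac{k^2}{64}\,y_u^k\Delta_u^2 .
$$
The average of $y_u^k\Delta_u^2$ at height $j$ is thus at most $64(H_{j-1}-H_j)/k^2$. Since $H_0\le1\le2^kH_k$,
$$
\sum_{j=1}^k2^j(H_{j-1}-H_j)=\sum_{j=1}^k2^jH_j+2(H_0-2^kH_k)\le\sum_{j=1}^k2^jH_j .
$$
The probability of drawing height $j$, multiplied by $|u|^2$, is proportional to $2^j$. It follows that in each visited tree
$$
\mathbb E\big[\mathbf 1\{\text{accept}\}\,|u|^2\Delta_u^2\big]\le\frac{64}{k^2}\,\mathbb E\big[\mathbf 1\{\text{accept}\}\,|u|^2\big].
$$
Whether a tree is visited depends only on the earlier trees, and the accepted nodes always satisfy $\sum|u|^2\le5D^2$. The first term of (14) is therefore at most $320D^2/k^2$.

Every accepted node has $|u|^2\ge4D^2/4^k$, so $4^k$ acceptances suffice to reach the threshold. In independent trials with success probability $2^{-k}$, the expected waiting time for $4^k$ successes is $8^k$. By stochastic domination and Markov's inequality, the threshold is missed with probability at most $1/k^2$.

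The adaptive risk is thus at most $321D^2/k^2$. Comparing this with (13) gives $R_{\rm ob}=\Omega(k)\,R_{\rm ad}=\Omega(\log n)\,R_{\rm ad}$. Finally, $R_{\rm ad}>0$ by (13) and part (a). $\square$
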